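\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}

\title{On Recovering Randomly Spelled Words\\
from a Text without Spaces\\ by Minimum Description Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The derivation of Guiraud's law from Hilberg's law rests on an empirical
postulate: the nonterminals of a best-compressing grammar for a text are
its words. We prove this postulate for a version of Brent's code, which
uses entropy-coded two-level grammars, and for texts without spaces that
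consist of $N$ independent Zipf-distributed words from an infinite
lexicon. The words are spelled with independent uniform letters, and
their lengths are nondecreasing and at most logarithmic in the rank. We
condition on unique decodability of the lexicon, which is assumed to have
positive probability. With probability tending to one, the grammar with
the shortest code misplaces $o(N)$ word boundaries, and its number of
nonterminals is asymptotically equal to the number of word types. The
length of its vocabulary has the order of the finite-order excess
entropy, so Guiraud's and Hilberg's exponents coincide for these sources.
The same code is universal, yet it finds only $O(\log n)$ nonterminals in
$n$ IID letters.
\\
\textbf{Keywords:} word segmentation, grammar-based compression, excess
entropy, Guiraud's law, Zipf's law
\end{abstract}

\section{Introduction}

About twenty years ago, \citet{D06} proposed to connect two power laws of
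language. The first is the hypothesis of \citet{Hilberg} that the block
entropy $H(n)$ of $n$ letters contains a power-law term. In terms of the
finite-order excess entropy, it says that
\begin{align}
E(n):=2H(n)-H(2n)
\end{align}
grows roughly like a power of $n$. The second is the law of
\citet{Guiraud}, also named after Herdan and Heaps, by which the number
of word types grows like a power of the text length.

One law concerns letters and the other concerns words, so a link between
them requires a definition of word. Speech has no spaces, and
D\k{e}bowski therefore identified words with the nonterminals of the
shortest grammar that generates the text. His argument has two parts. The
mathematical part says that large excess entropy forces a large
vocabulary of nonterminals. The empirical part says that the nonterminals
are approximately the words. It was supported by the experiments of
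\citet{Wolff} and \citet{deMarcken}, among others.

The mathematical part, which first depended on a conjecture, was proved
for suitably encoded minimal grammars by \citet{D07,D11}. These theorems
are lower bounds, and they do not tell whether the strings being counted
have anything to do with words. The doubt is serious. The irreducible
grammars of \citet{KY} have a power-law vocabulary even for independent
letters \citep{D07}. Having observed similar behavior in minimal block
codes, \citet[section 5]{D22} asked whether any grammar-based code
discriminates between memoryless and long-memory sources. More recently,
\citet[section 3.3]{D25} pointed out that a two-sided link between
Hilberg's law and detectable words of arbitrary shape is still missing.

In this article, we turn the empirical part into a theorem for a natural
class of sources. We draw words independently according to Zipf's law,
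spell each word type by a random string of at most logarithmic length,
and delete the spaces. The text is then compressed by a version of the
code of \citet{Brent}, which knows nothing about the source except the
alphabet. We show that if the lexicon is uniquely decodable, then the
shortest code restores almost all spaces and has asymptotically the right
number of word types. Unique decodability would be needed even by a
reader who knew the lexicon. We know of no earlier theorem that a
description length criterion recovers the words of an infinite lexicon.

The article is arranged as follows:
\begin{itemize}
\item In section \ref{SecCode}, we define the code. We show that it
  retains the known lower bound in terms of excess entropy but finds very
  few words in IID letters.
\item In section \ref{SecSource}, we define the sources.
\item In section \ref{SecWords}, we state the two main theorems, on word
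  types and on word boundaries, and we outline their proofs.
\item In section \ref{SecHilberg}, we show that Hilberg's and Guiraud's
  exponents are equal for these sources.
\end{itemize}
All proofs are given in the appendices.

\section{Two-level grammars and their shortest code}
\label{SecCode}

Let $\mathbb{V}$ be an alphabet of $\sigma\ge2$ letters. Logarithms are
taken to base $\sigma$, and code lengths are counted in $\sigma$-ary
digits. The length of a string $u$ is $|u|$.

A \emph{segmentation} of a string $x$ is a sequence
$\bu=(u_1,\dots,u_m)$ of nonempty strings whose concatenation is $x$. Its
terms are called \emph{tokens}, and the positions between consecutive
tokens are \emph{cuts}. The distinct tokens are called \emph{entries} and
form the \emph{vocabulary} $D$. We write $f(u)$ for the number of tokens
equal to $u$, and we put
\begin{align}
V:=|D|,\qquad \Lambda:=\sum_{u\in D}|u|.
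\end{align}
A segmentation is the same thing as a two-level grammar. The grammar has
one nonterminal for each entry, and its initial rule lists the tokens.

Let $\eta(n):=1/(n(n+1))$ and $\mu(u):=\eta(|u|)\sigma^{-|u|}$. These are
probability distributions on positive integers and on nonempty strings.
Define
\begin{align}
\label{DefM}
M(\bu):=w(D,f)\,\frac{\prod_{u\in D}f(u)!}{m!},\qquad
w(D,f):=\eta(V)\,V!\prod_{u\in D}\mu(u)\,\eta(f(u)).
\end{align}
This is the probability of obtaining $\bu$ in the following experiment.
Draw $V$ from $\eta$. Draw $V$ strings from $\mu$ and their counts from
$\eta$, all independently, and give up if two strings coincide. Then
shuffle the tokens uniformly. The experiment is that of \citet{Brent},
with uniform letters, no utterance boundaries, and our own choice of the
distributions of integers.

Since $\sum_\bu M(\bu)\le1$, there is a prefix-free code with lengths
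$\lceil-\log M(\bu)\rceil$. By the \emph{shortest grammar} for $x$ we
mean a segmentation of $x$ that maximizes $M$. Thus we minimize the
length of the encoded grammar, whereas \citet{D06} minimized the number
of its symbols. Let $V(x)$ be the number of entries of the shortest
grammar. Let $L^{>1}(x)$ be the maximal length of a string that occurs in
$x$ at least twice.

\begin{theorem}
\label{theoGeneral}
Let $(Y_i)$ be a stationary process over $\mathbb{V}$.
\begin{enumerate}
\item[(a)] The expected code length of the shortest grammar for
  $Y_{1:n}$, divided by $n$, tends to the entropy rate. Moreover, for a
  constant $C$ and infinitely many $n$,
  \begin{align}
  E(n)\le C\,\Exp\bigl[V(Y_{1:2n})\,(L^{>1}(Y_{1:2n})+\log 2n)\bigr].
  \end{align}
\item[(b)] If the letters $Y_i$ are IID, then $V(Y_{1:n})=O(\log n)$
  almost surely.
\end{enumerate}
(See appendix \ref{SecRest} for the proof.)
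\end{theorem}

Part (a) adapts the argument of \citet{D06,D07}. Suppose that
$E(n)\ge cn^\beta$ for some $c,\beta>0$, and that repeats are short in the
sense that $\Prob(L^{>1}(Y_{1:n})>(\log n)^a)=O(n^{-2})$ for some
$a\ge1$. Then $\Exp V(Y_{1:n})$ is at least of order $n^\beta/(\log n)^a$
for infinitely many $n$. By part (b), the code discriminates between such
sources and memoryless ones. In this sense the question of \citet{D22}
has a positive answer. It remains to see what the entries are.

\section{Zipf's law and arbitrary spellings}
\label{SecSource}

Fix $0<\beta<1$. We identify word types with their ranks
$k=1,2,\dots$, and we make three assumptions.
\begin{enumerate}
\item The ranks $K_1,K_2,\dots$ of consecutive words are IID, with
  $p_k:=\Prob(K_i=k)\asymp k^{-1/\beta}$.
\item The word lengths $\ell_k\ge1$ are fixed, nondecreasing, and
  $O(\log(k+1))$. The spellings $s_k$ are uniform on
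  $\mathbb{V}^{\ell_k}$, independent of each other and of $(K_i)$.
\item We have $\Prob(U)>0$, where $U$ is the event that the lexicon
  $(s_k)$ is uniquely decodable, i.e., distinct finite sequences of ranks
  spell distinct strings.
\end{enumerate}
We always condition on $U$ in the main text. The observed text and its
true segmentation are
\begin{align}
X:=s_{K_1}s_{K_2}\cdots s_{K_N},\qquad \bW:=(s_{K_1},\dots,s_{K_N}).
\end{align}
The number $V_N$ of distinct words in $\bW$ is of order $N^\beta$, cf.\
\citet{Karlin}.

These sources are relatives of the Santa Fe processes of \citet{D11}.
Here the random facts repeated by the text are the spellings, and no
symbol marks the end of a word. Short words occur inside long ones, so the
lexicon is neither prefix-free nor suffix-free. Nevertheless, the third
assumption is easy to meet.

\begin{proposition}
\label{propUD}
If $\ell_k=\lceil4\log k\rceil+\ell_0$, then $\Prob(U)\to1$ as
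$\ell_0\to\infty$. (See appendix \ref{SecUD} for the proof.)
\end{proposition}

\section{The shortest grammar and the words}
\label{SecWords}

Our results hold for any segmentation that compresses nearly as well as
the true one. Let $\bu$ be a random segmentation of $X$ such that
\begin{align}
\label{Near}
-\log M(\bu)\le-\log M(\bW)+C_0N^\beta\log\log N
\end{align}
for a constant $C_0$. The shortest grammar satisfies this with $C_0=0$.

\begin{theorem}
\label{theoTypes}
Suppose that assumptions 1--3 and (\ref{Near}) hold. For every
$\varepsilon>0$ there is a constant $C$ such that, with probability
tending to one given $U$, the following is true. After discarding at most
$CN^\beta\log\log N/\log N$ word types of $\bW$ and entries of $\bu$, the
remaining word types and entries are in one-to-one correspondence. Each
entry arises from its word by adding or deleting at most
$\varepsilon\log N$ letters at either end. Moreover,
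\begin{align}
\label{Counts}
V=V_N\left(1+O\left(\frac{\log\log N}{\log N}\right)\right),\qquad
\Lambda\asymp N^\beta\log N.
\end{align}
(See appendix \ref{SecTypes} for the proof.)
\end{theorem}

The theorem covers even the words that occur only once, which make up a
positive fraction of the types. For word tokens, the margins of error
disappear.

\begin{theorem}
\label{theoTokens}
Suppose that assumptions 1--3 and (\ref{Near}) hold. Let $\mathrm{err}_N$
be the number of positions that are cuts of exactly one of $\bu$ and
$\bW$. Then $\mathrm{err}_N/N\to0$ in probability given $U$. (See
appendix \ref{SecTokens} for the proof.)
\end{theorem}

Thus precision and recall tend to one, both for boundaries and for
exactly delimited word tokens. In particular, the relative frequencies of
the entries converge to Zipf's distribution $(p_k)$.

General consistency theorems for minimum description length, such as
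those of \citet{BC}, concern the estimated distribution. They do not
yield Theorem \ref{theoTokens}, because many vocabularies generate the
same distribution of texts. For example, replace the entry $s_1$ by all
entries $s_1s_k$. The new tokens are still IID, a positive fraction of
the boundaries is lost, and the vocabulary grows only by a constant
factor. Hence the code length must be controlled more precisely than to
the order $N^\beta\log N$ of the cost of the vocabulary.

The proof has four stages.
\begin{enumerate}
\item No code compresses $X$ better than $\bu$ does by more than
  $O(N^\beta\log\log N)$ digits. Here the factor $V!$ in (\ref{DefM}) is
  essential. It follows that $\bu$ must look like a typical outcome of
  the experiment that defines $M$.
\item In such an outcome, the two sides of a cut are nearly independent.
  A cut deep inside a rare word would have improbable strings on both
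  sides, so such cuts are scarce. Also, the entries seldom repeat one
  another. This leads to Theorem \ref{theoTypes}.
\item A moderately rare word has a single entry but occurs in varied
  contexts. This forces the entry to end exactly where the word ends.
  The idea goes back to the successor counts of \citet{Harris}.
\item Between these exactly recovered words, the text is a concatenation
  of a geometric number of words. It is also, nearly, a concatenation of
  a geometric number of independent tokens. Joining two such pieces shows
  that the two sets of boundaries almost coincide.
\end{enumerate}

\section{Hilberg's exponent and Guiraud's exponent}
\label{SecHilberg}

Our source has a stationary version. Choose the first word with
probability proportional to $p_k\ell_k$, start at a uniformly chosen
letter of it, and continue with independent words. The lexicon is drawn
once, conditioned on $U$, and is not observed.

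\begin{theorem}
\label{theoHilberg}
Under assumptions 1--3, the stationary letter process satisfies
$E(n)\asymp n^\beta\log n$. (See appendix \ref{SecRest} for the proof.)
\end{theorem}

By (\ref{Counts}), the shortest grammar for a text of $N$ words therefore
satisfies
\begin{align}
\Lambda\asymp E(N),\qquad V\asymp E(N)/\log N
\end{align}
with probability tending to one. \citet{D07} asked whether the vocabulary
of a grammar-based code can estimate excess entropy accurately. For the
present sources it does so up to constant factors. The same exponent
$\beta$ governs the excess entropy of the letters, the number of true
words, and the number of words found by compression.

\section{Conclusions}

For independent Zipf-distributed words with random, uniquely decodable
spellings of logarithmic length, the definition of words by compression
agrees with the definition by the source. The agreement extends to the
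boundaries and to the constant in Guiraud's law. The code that achieves
it finds only logarithmically many entries in IID letters.

The assumptions limit the scope of this conclusion. Independence of words
matters, since criteria of this kind are known to merge collocations in
real texts \citep{GGJ}. The proof also uses the fact that the code and
the source have the same letter distribution inside the lexicon. We give
no rate of convergence for the boundaries and no efficient algorithm, and
we make no claim about grammars with the fewest symbols. A natural next
problem is to let words consist of random morphemes and to ask whether a
three-level grammar recovers both kinds of units.

\appendix

\section{Proofs}

Put $L:=\log N$ and $\Delta:=N^\beta\log L$. A number is
\emph{negligible} if it is $O(\Delta/L)$. We now sample the lexicon
without conditioning. A statement holds \emph{typically} if the
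probability that $U$ occurs and the statement fails tends to zero. The
letters $c,C$ denote positive constants that may change from line to
line. A \emph{distribution} may have total mass less than one. The
symbols $D,f,V,\Lambda,m$ refer to the segmentation $\bu$ in
(\ref{Near}), and $q(u):=f(u)/m$.

Lemma \ref{lemLengths} in appendix \ref{SecUD} shows that, for some
$g\in(1/2,1)$,
\begin{align}
\label{Lengths}
\ell_k\ge2\log k-O(1),\qquad Z_n\le\sigma^{gn},
\end{align}
where $Z_n$ is the number of sequences of ranks whose lengths sum to $n$.

\subsection{Typical texts}

The events that particular words occur in $\bW$ are negatively
correlated, with probabilities of order $\min(1,Np_k)$. Hence typically
$V_N\asymp N^\beta$. Summing the entropies of these events shows that the
set $\mathcal{K}$ of occurring ranks has entropy $O(N^\beta)$. The sum of
the logarithms of the nonzero word counts has mean at most
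$\sum_k\log(1+Np_k)=O(N^\beta)$. Typically $|X|=O(N)$ and all ranks in
$\mathcal{K}$ are at most $N^C$, so all words in $X$ have length $O(L)$.

Fix $0<\varepsilon<\min(\beta,1-\beta)/5$, sufficiently small in terms of
the source. Put $\delta:=\varepsilon(1-g)(1-\beta)/4$ and
$\gamma:=\beta\delta/10$. We use three lengths, each with a rank
threshold:
\begin{align*}
\text{short:}&& n_1&:=\lceil\varepsilon L\rceil,& x_1&:=N^{\varepsilon/2},\\
\text{medium:}&& n_2&:=\lceil(\beta-\gamma)L\rceil,& x_2&:=N^{\beta-2\gamma},\\
\text{long:}&& n_3&:=\lceil3\beta L/2\rceil,& x_3&:=N^\beta/L.
\end{align*}
A string of length $n_i$ is \emph{familiar} if it equals $\alpha y\omega$,
where $y$ is a concatenation of words of ranks below $x_i$, and
$\alpha,\omega$ are substrings of $s_j,s_k$ with $jk<x_i$. Any of the
three parts may be empty. Other strings of length $n_i$ are
\emph{foreign}. These notions depend only on the spellings of ranks below
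$x_i$.

For given lengths of $\alpha$ and $\omega$, the number of pairs
$(\alpha,\omega)$ is at most
\begin{align*}
\min(\sigma^{|\alpha\omega|},x_iL^{O(1)})
\le\sigma^{g|\alpha\omega|}x_i^{1-g}L^{O(1)}.
\end{align*}
So by (\ref{Lengths}), for every lexicon the fraction of familiar strings
of length $n_i$ is at most
\begin{align}
\label{Density}
(x_i\sigma^{-n_i})^{1-g}L^{O(1)}\le N^{-c}.
\end{align}
For short strings we may take $c=\delta$.

A \emph{window} is a substring of $X$ at a given position. A window of
length $n_i$ is \emph{suspect} if it overlaps a word of rank at least
$x_i$, or two word occurrences whose ranks have product at least $x_i$.
This depends only on $(K_i)$. Every foreign window is suspect.

A word $k\in\mathcal{K}$ is \emph{rare} if $k\ge x_3$. Its \emph{core} is
$s_k$ with $n_1$ letters removed from each end. By (\ref{Lengths}), for
large $N$ a rare word has length at least $2n_2$, and its core has length
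at least $n_3$. A rare word is \emph{regular} if:
\begin{enumerate}
\item[(R1)] all its short, medium, and long substrings are foreign;
\item[(R2)] all other words within $L^3$ word positions of any of its
  occurrences have ranks below $\sqrt{x_1}$;
\item[(R3)] its core appears in $X$ only as the core of its own
  occurrences.
\end{enumerate}

\begin{lemma}
\label{lemTypical}
Typically:
\begin{enumerate}
\item[(a)] There are at most $B_i$ suspect windows of length $n_i$, where
  $B_1:=N^{1-\delta}$, $B_2:=N^{\beta+\delta/5}$, and $B_3:=N^\beta L^C$.
\item[(b)] At most $N^{\beta-\delta/2}$ suspect medium windows overlap a
  word of rank at least $x_1$ that has a familiar short substring.
\item[(c)] Irregular rare words have at most $N^{\beta-c}$ occurrences in
  total.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Prob(K_1\ge x)=O(x^{1-1/\beta})$. Summing over the value of
$K_2$ gives $\Prob(K_1K_2\ge x)=O(x^{1-1/\beta}\log x)$. By Markov's
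inequality, typically there are at most $Nx_i^{1-1/\beta}L^{O(1)}$
suspect windows of length $n_i$. This gives (a). Given $(K_i)$, a word of
rank at least $x_1$ has a familiar short substring with probability
$O(LN^{-\delta})$. Markov's inequality gives (b).

For (c), typically the rare words have $N^{\beta+o(1)}$ occurrences in
total, and each has $N^{o(1)}$ occurrences by the Chernoff bound. An
occurrence violates (R2) with probability at most $N^{-c}$. So the words
violating (R2) typically have at most $N^{\beta-c}$ occurrences.

Now fix $(K_i)$, a rare word $k$ satisfying (R2), and all spellings except
$s_k$. By (\ref{Density}), (R1) fails with probability at most $N^{-c}$.
Suppose that the core appears in a window disjoint from the occurrences
of $k$. Then its long prefix is familiar or equals one of at most $B_3$
fixed strings, which has probability at most $N^{-c}+B_3\sigma^{-n_3}$.
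Finally, consider a window that overlaps an occurrence of $k$ and is
shifted against its core. It equals the core with probability at most
$\sigma^{-n_3}$. To see this, reveal the letters of the core in the
direction opposite to the shift, so that each must equal a letter already
known. There are $N^{o(1)}$ such windows. Thus $k$ is irregular with
probability at most $N^{-c}$, and Markov's inequality gives (c).
\end{proof}

\subsection{The grammar cannot be compressed much further}

We shall consider distributions and events that depend on \emph{advice} of
$d$ digits. This means that they belong to a nonrandom family of at most
$\sigma^d$ members. The member may be chosen after seeing the lexicon,
the text, and $\bu$.

\begin{lemma}
\label{lemCompress}
There is a constant $C$ such that, for any family of distributions $F$ on
strings with advice of $d$ digits, typically all members satisfy
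\begin{align}
\label{Compress}
F(X)\le\sigma^{d+C\Delta}M(\bu).
\end{align}
For distributions on segmentations, the same bound holds for $F(\bu)$.
\end{lemma}

\begin{proof}
First, typically $\bW$ can be reconstructed from $X$ and $O(\Delta)$
digits. List the spellings of ranks below $x_3$ and those of the
irregular rare words. This takes $O(N^\beta)$ digits and determines the
foreign long windows of $X$. Each regular word begins with one of these
at most $B_3$ windows. Choosing a subset of $O(N^\beta)$ windows, with a
word length for each, takes $O(\Delta)$ digits. We then know a part of
the lexicon that contains all words of $X$. On $U$, this determines
$\bW$.

Second, let $\bw$ be a segmentation with $N$ tokens, $V'$ entries of
total length $\Lambda'$, and counts $f'$. For any fixed set of ranks
$\mathcal{K}_0$,
\begin{align}
\label{TrueProb}
\Prob(\bW=\bw,\ \mathcal{K}=\mathcal{K}_0,\ U)
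\le V'!\,\sigma^{-\Lambda'}\,\frac{\prod_uf'(u)!}{N!}.
\end{align}
Indeed, there are at most $V'!$ bijections between ranks and entries.
Each prescribes $\Lambda'$ letters of the lexicon and a sequence of
ranks, and all $N!/\prod f'(u)!$ rearrangements of that sequence are
equally likely.

By the entropy bound and Markov's inequality, $\mathcal{K}$ typically
belongs to the fixed family of at most $\sigma^\Delta$ sets that have
probability at least $\sigma^{-\Delta}$. Typically also the product of
all factors $\eta$ in $M(\bW)$ is at least $\sigma^{-O(\Delta)}$. Hence
there is a typical event $G\subset U$ with two properties. We have
$\Prob(\bW=\bw,G)\le\sigma^{O(\Delta)}M(\bw)$ for all $\bw$, and each
string has at most $\sigma^{O(\Delta)}$ segmentations for which this
probability is positive.

Let $\bar F$ be the average of the family. Summing over strings and these
segmentations, we obtain
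\begin{align*}
\Prob\bigl(G,\ M(\bW)<\sigma^{-C\Delta}\bar F(X)\bigr)
\le\sigma^{O(\Delta)-C\Delta}\to0
\end{align*}
for large $C$. Now use $F\le\sigma^d\bar F$ and (\ref{Near}). For the last
claim, push $F$ forward by concatenation.
\end{proof}

Let $D(r)$ be the set of entries having a token that overlaps only words
of ranks below $r$. Choose any such token and write it as
$u=\alpha y\omega$. Here $\alpha$ is its part in the first overlapped
word $j$, and $\omega$ is its part in the last overlapped word $k$. If it
overlaps only one word occurrence, let $y,\omega$ be empty and $k:=1$.

\begin{lemma}
\label{lemSize}
Let $r=r(N)\le\infty$ be nonrandom. Typically:
\begin{enumerate}
\item[(a)] $V=O(N^\beta)$ and $\sum_{u\in D}\log(|u|f(u))=O(\Delta)$.
\item[(b)] $\sum_{u\in D(r)}\bigl((1-g)|y|+|\alpha\omega|-\log jk\bigr)^+
  =O(\Delta+\min(r,N^\beta)L)$.
\item[(c)] $\Lambda=O(N^\beta L)$ and $m\ge cN/L$.
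\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define $M'$ like $M$, but draw lengths and counts with probabilities
proportional to $n^{-3/2}$. Then
\begin{align}
\label{Waste}
\log\frac{M'(\bu)}{M(\bu)}\ge\frac12\sum_{u\in D}\log(|u|f(u))-CV.
\end{align}
At least half of the entries are longer than $\log(V/4)$. So for large
$V$ the right side is at least $cV\log\log V$. The left side is
$O(\Delta)$ by Lemma \ref{lemCompress}. Both claims follow.

(b) Take as advice the ranks and spellings of the occurring words of
ranks below $r$. Define a distribution $\nu$ of strings
$\alpha y\omega$ as follows. Draw $j,k\le N^C$ with probabilities
proportional to $1/j$ and $1/k$. Take uniformly chosen, possibly empty,
substrings $\alpha$ of $s_j$ and $\omega$ of $s_k$. Give each sequence $y$
of words the weight $\eta(|y|+1)\sigma^{-g|y|}$, as (\ref{Lengths})
permits. Give up if a spelling that is not listed is needed. For
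$u\in D(r)$ we get
\begin{align*}
\log\frac{\nu(u)}{\mu(u)}\ge(1-g)|y|+|\alpha\omega|-\log jk-O(\log L).
\end{align*}
Replacing $\mu$ by $(\mu+\nu)/2$ multiplies $M(\bu)$ by at least
$2^{-V}\prod_{u\in D}\max(1,\nu(u)/\mu(u))$. Apply Lemma
\ref{lemCompress} and (a).

(c) The bound for $\Lambda$ follows from (a) and from (b) with
$r=\infty$. Hence $-\log M(\bu)\le m\log m+o(N)$. On the other hand, given
a uniquely decodable lexicon, every text has probability at most
$(\max_kp_k)^N$. By Markov's inequality, $M(\bu)$ is typically at most
$N$ times the conditional probability of $X$. So $m\log m\ge cN$.
\end{proof}

\begin{lemma}
\label{lemTest}
There is a constant $C$ with the following properties.
\begin{enumerate}
\item[(a)] Consider sets of segmentations $\mathcal{E}$, with advice of
  $d$ digits, such that $M(\mathcal{E})\le\sigma^{-d-C\Delta}$. Typically
  $\bu$ belongs to none of them.
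\item[(b)] Consider events $\mathcal{E}(D,f)\subset D^m$, with advice of
  $d$ digits. Suppose that, for every $(D,f)$, they have probability at
  most $\sigma^{-d-C\Delta}$ under $m$ independent draws from $q$.
  Typically $\bu$ belongs to none of the events for its own $(D,f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply Lemma \ref{lemCompress} to the distributions
$\sigma^{d+C\Delta}M\mathbf{1}_{\mathcal{E}}$, with $C$ larger than the
constant there. For (b), Stirling's bounds give
\begin{align}
\label{Stirling}
\frac{\prod_uf(u)!}{m!}\le\prod_ue\sqrt{f(u)}\;q(u)^{f(u)}
\le\sigma^{O(\Delta)}\prod_uq(u)^{f(u)}
\end{align}
for all $(D,f)$ that satisfy Lemma \ref{lemSize}(a). Multiply by
$w(D,f)$, sum over the segmentations that lie in their own event, and use
(a).
\end{proof}

In applying (b), we take $\mathcal{E}(D,f)$ to be empty whenever $(D,f)$
and the advice do not satisfy the hypotheses under discussion.

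\subsection{Word types}
\label{SecTypes}

Call a cut a \emph{clash} if it has a foreign medium window immediately on
one side and a foreign short window immediately on the other.

\begin{lemma}
\label{lemNegligible}
Typically the following numbers are negligible:
\begin{enumerate}
\item[(a)] the number of entries that are shorter than $n_2$ or have a
  familiar short or medium prefix or suffix;
\item[(b)] the number of appearances of cores of regular words inside the
  entries, not counting one appearance for each word;
\item[(c)] the largest size of a set of clashes at mutual distances of at
  least $n_2$ letters.
\end{enumerate}
\end{lemma}

\begin{proof}
The advice is the list of spellings of ranks below $x_3$, which has
$O(N^\beta)$ digits. Let $r:=\lceil C'\Delta/L\rceil$ for a large
constant $C'$. By Lemma \ref{lemTest}, we may exclude events of
probability at most $N^{-cr}$.

(a) There are $O(N^{\beta-\gamma})$ strings shorter than $n_2$. By
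(\ref{Density}), a string drawn from $\mu$ has a familiar short or medium
prefix or suffix with probability at most $4N^{-c}$. The probability that
$r$ out of at most $CN^\beta$ draws do so is at most
$(4eCN^{\beta-c}/r)^r\le N^{-cr/2}$.

(b) By (R3), appearances of regular cores in $X$ are disjoint, and so are
those inside an entry. Suppose that the number in question is at least
$r$, and concatenate the entries in any order. The result has $r$
disjoint long substrings, each equal to a substring that starts earlier.
In the experiment defining $M$, the letters are independent and uniform
given the lengths. For $\Lambda\le CN^\beta L$, revealing them from left
to right bounds the probability by
\begin{align*}
\binom{\Lambda}{r}\Lambda^r\sigma^{-n_3r}
\le(e\Lambda^2\sigma^{-n_3}/r)^r\le N^{-\beta r/3}.
\end{align*}

(c) For independent tokens drawn from $q$, let $\pi_i^-$ and $\pi_i^+$ be
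the probabilities that the $n_i$ letters before and after a cut are
foreign. We claim that typically
\begin{align}
\label{Rates}
m\pi_i^\pm\le8n_iB_i,\qquad i=1,2.
\end{align}
Otherwise, divide $m$ independent tokens into blocks of $n_i$ tokens.
Count the blocks that begin (or end) with a foreign string of length
$n_i$. This count is binomial with mean at least $4B_i$, so it is at most
$B_i$ with probability at most $e^{-B_i}$. For $\bu$ the count is at most
$B_i$. As $\Delta=o(B_i)$, Lemma \ref{lemTest}(b) proves (\ref{Rates}).

The \emph{witness} of a clash is the shortest run of tokens that covers
its two windows. For independent tokens, the probabilities of all
possible witnesses at all positions sum to at most
\begin{align*}
\lambda:=m(\pi_1^-\pi_2^++\pi_2^-\pi_1^+)
\le128\,n_1n_2B_1B_2/m\le N^{\beta-\delta/2},
\end{align*}
where we used Lemma \ref{lemSize}(c). Witnesses on disjoint runs occur
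independently. So $r$ disjoint witnesses occur with probability at most
$\lambda^r/r!\le N^{-\delta r/3}$. In a set of clashes at distances at
least $n_2$, no witness passes a neighboring clash of the set. Taking
every second clash thus gives disjoint witnesses, and the set has fewer
than $2r$ elements.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoTypes}]
A cut inside the core of a regular word has at least $n_1$ letters of the
word on each side, and at least $n_2$ on one side. By (R1) it is a clash.
By (R2) and Lemma \ref{lemNegligible}(c), only negligibly many
occurrences of regular words have such a cut.

Call a regular word $k$ \emph{sound} if its core is never cut and appears
exactly once in the vocabulary, in an entry $u_k$. By Lemmas
\ref{lemTypical}(c) and \ref{lemNegligible}(b), all but negligibly many
words in $\mathcal{K}$ are sound. The tokens equal to $u_k$ are exactly
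those that cover the cores of the occurrences of $k$.

\emph{Entries of sound words.} By (R2) and (R3), regular cores are at
least $\lfloor L^3\rfloor$ letters apart. So an entry longer than $L^2$
that contains $t$ of them has length at least $tL^2$. Since
$\Lambda/L^2$ is negligible, all but negligibly many sound words have
$|u_k|\le L^2$. These entries contain one regular core each, so they are
distinct. By Lemma \ref{lemNegligible}(a), we may also discard those with
a familiar short prefix or suffix. Call the remaining words
\emph{matched}.

Suppose that the entry of a matched word extended $n_1$ or more letters
beyond the word. Its short prefix or suffix would then lie among the
neighbors described in (R2), so it would be familiar. Hence $u_k$ differs
from $s_k$ by at most $n_1$ letters at either end.

\emph{Other entries.} By Lemma \ref{lemNegligible}(b), only negligibly many
other entries contain a regular core. For each entry $u$ that contains
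none, choose one token. After discarding negligibly many entries, we may
assume the following.
\begin{itemize}
\item We have $|u|\ge n_2$, and the medium prefix and suffix of $u$ are
  foreign, by Lemma \ref{lemNegligible}(a).
\item Neither end of the token is a clash, by Lemma
  \ref{lemNegligible}(c), applied to left ends and to right ends.
\item The token overlaps no irregular rare word, by Lemma
  \ref{lemTypical}(c).
\item The first and the last overlapped word each have rank below $x_1$ or
  have only foreign short substrings, by Lemma \ref{lemTypical}(b).
\end{itemize}
If the first overlapped word has rank at least $x_1$, fewer than $n_1$ of
its letters precede the token, since otherwise there would be a clash. If
it has a smaller rank, its whole length is $O(\varepsilon L)$. The same
holds at the other end. Consequently, if the token overlapped a regular
word, it would contain its core. So it overlaps no rare word, and
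$u\in D(x_3)$.

In the notation of Lemma \ref{lemSize}, inequality (\ref{Lengths}) now
gives $|\alpha\omega|\ge2\log jk-O(\varepsilon L)$, with a constant
independent of $\varepsilon$. As $g>1/2$, for small $\varepsilon$ we
obtain
\begin{align*}
(1-g)|y|+|\alpha\omega|-\log jk\ge(1-g)|u|-O(\varepsilon L)\ge cL.
\end{align*}
By Lemma \ref{lemSize}(b) with $r=x_3$, the number of these entries is
negligible.

Thus $k\mapsto u_k$, on the matched words, is the required
correspondence, since $\varepsilon$ can be taken arbitrarily small. It
gives the formula for $V$ and the bound $\Lambda\ge cN^\beta L$. The upper
bound for $\Lambda$ is Lemma \ref{lemSize}(c).
\end{proof}

\subsection{Word boundaries}
\label{SecTokens}

Fix $\kappa\in(\beta,1)$ and put
\begin{align*}
R:=\lceil N^\beta L^{-\kappa}\rceil,\quad R':=R\log L,\quad
A:=\{R,\dots,2R-1\},\quad \theta_0:=\sum_{k\in A}p_k,\quad T:=N\theta_0.
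\end{align*}
Then $T\asymp RL^{\kappa/\beta}$, and the choice of $\kappa$ gives
\begin{align}
\label{Scales}
\Delta/L=o(R),\qquad \Delta+R'L=o(T),\qquad
N\sum_{k\ge R'}p_k=o(T).
\end{align}
By the first relation, all but $o(R)$ words of $A$ are matched. Since
$L=o(T/R)$, the Chernoff bound shows that typically every $k\in A$ has
$(1+o(1))Np_k\asymp T/R$ occurrences.

\begin{lemma}
\label{lemAnchors}
Typically $u_k=s_k$ for all but $o(R)$ matched words $k\in A$.
\end{lemma}

\begin{proof}
Almost surely, every letter begins some word and ends some word. Fix
$0<\tau<1/2$. Restrict attention to lexicons for which $s_{K_1}$ begins
with each letter, and ends with each letter, with probability above
$2\tau$. This suffices, because the probability of the other lexicons
vanishes as $\tau\to0$. Apply the Chernoff bound to even and odd
positions separately. Typically every $k\in A$ is followed by each letter
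in a fraction at least $\tau$ of its occurrences, and likewise preceded.

The entry $u_k$ covers every occurrence of the core in the same way.
Since the adjacent letters vary, it cannot extend beyond the word. Hence
$s_k=\alpha_ku_k\omega_k$. We show that most $\omega_k$ are empty. The
argument for $\alpha_k$ is symmetric.

Let $b(z)$ be the probability that a concatenation of independent tokens
drawn from $q$ begins with $z$. Call $k$ \emph{consistent} if
\begin{align*}
b(\omega_k)\ge1-\tau/4\quad\text{and}\quad
b(\omega_ka)\ge\tau/2\ \text{ for all }a\in\mathbb{V}.
\end{align*}
Let $k,k'$ be consistent. By the first condition, one of
$\omega_k,\omega_{k'}$ is a prefix of the other. If $\omega_k$ were a
proper prefix of $\omega_{k'}$, the second condition would give
$b(\omega_{k'})\le1-\tau/2$, which is false. So all consistent words have
the same $\omega_k$. Typically no letter ends more than $2R/3$ words of
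$A$. It therefore suffices to show that, for each fixed $\zeta>0$,
typically fewer than $\zeta R$ matched words of $A$ are inconsistent.

For each inconsistent $k$, there is a string $z_k$, equal to $\omega_k$ or
to some $\omega_ka$, that follows the tokens $u_k$ with relative frequency
at least $b(z_k)+\tau/4$. Take the list of these pairs $(u_k,z_k)$ as
advice. It has $O(RL)$ digits. Scan a token sequence from left to right.
On meeting a listed $u_k$, read further tokens until they cover $|z_k|$
letters. Record $1-b(z_k)$ if they begin with $z_k$, and $-b(z_k)$
otherwise. Then resume scanning.

For independent tokens, the records are martingale differences bounded by
one. By Azuma's inequality, the probability of obtaining at least
$c\zeta T$ records with mean at least $\tau/8$ is at most
\begin{align*}
\sum_{r\ge c\zeta T}e^{-r\tau^2/128}=\sigma^{-\Omega(T)}.
\end{align*}
In $\bu$ the scan skips no listed token, because by (R2) the next one
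begins at a cut more than $|z_k|$ letters away. At most the last record
is incomplete. So $\zeta R$ inconsistent words would put $\bu$ in the
above event. Lemma \ref{lemTest}(b) and (\ref{Scales}) exclude this.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoTokens}]
Let $A^*$ be the set of matched words $k\in A$ with $u_k=s_k$. Call the
tokens equal to these entries \emph{anchors}. They are exactly the
occurrences of the words of $A^*$, and their number is $T'=(1+o(1))T$.
Put $\theta:=T'/m$. Both $1/\theta$ and $1/\theta_0$ are $O(N/T)$.

The anchors divide $\bu$ into possibly empty token sequences, called
\emph{stretches}. For independent tokens drawn from $q$, the stretches
are IID with law
\begin{align*}
Q(v_1,\dots,v_t):=\theta\,q(v_1)\cdots q(v_t),
\end{align*}
where the $v_i$ are not anchors. Similarly, the occurrences of the words
of $A$ divide the true word sequence into \emph{gaps}. Given the lexicon,
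the gaps are IID with law
\begin{align*}
P(s_{k_1}\cdots s_{k_t}):=\theta_0\,p_{k_1}\cdots p_{k_t},\qquad k_i\notin A.
\end{align*}
On $U$ we may regard gaps as strings. A gap is \emph{clean} if it lies
between two anchors and has only ranks below $R'$. By (\ref{Scales}), all
but $o(T)$ gaps of $X$ are clean. Each clean gap $y_i$ is spelled by a
stretch $\bv_i$ of $\bu$, whose tokens belong to $D(R')$.

\emph{Step 1: the stretches encode the gaps well.} We claim that
\begin{align}
\label{Good}
\prod_{i\text{ clean}}\frac{Q(\bv_i)}{P(y_i)}\ge\sigma^{-o(T)}.
\end{align}
Take as advice $A^*$, the spellings of ranks below $R'$, and the indices
of the $o(T)$ stretches that are not clean gaps. This has $o(T)$ digits.
Generate a string as follows. Draw $(D,f)$ from $w$. Draw $T'$ anchors
from $q/\theta$. Fill the clean places between them from $P$, giving up if
an unlisted word is drawn, and fill the other places from $Q$. This
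produces $X$ with probability at least
\begin{align*}
w(D,f)\;\theta\prod_{u\in D}q(u)^{f(u)}
\prod_{i\text{ clean}}\frac{P(y_i)}{Q(\bv_i)}.
\end{align*}
So (\ref{Good}) follows from (\ref{Compress}) and (\ref{Stirling}).

\emph{Step 2: the two laws are close.} This step uses Hellinger affinity
in the manner of \citet{BC}. If $k$ is matched and $u_k\in D(R')$, then
$k<R'$. Only negligibly many entries do not belong to matched words, so
$|D(R')|=O(R')$. By Lemma \ref{lemSize}(b), the total length of these
entries is $O(R'L)$. Hence the restriction of $Q$ to sequences over
$D(R')$ can be described with $O(R'L)$ digits.

For a possible gap $y$, let $Q^*(y)$ be the largest value of $Q(\bv)$ over
stretches $\bv$ that spell $y$ with entries from $D(R')$. Let $\bv(y)$ be
a fixed maximizer. If there is no such stretch, $Q^*(y):=0$ and $\bv(y)$
is undefined. Put
\begin{align*}
\rho:=\sum_y\sqrt{P(y)Q^*(y)}\le1,\qquad
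\varphi(y):=\frac12\left(1+\sqrt{Q^*(y)/P(y)}\right).
\end{align*}
For a fixed lexicon and a fixed description, $\varphi$ has mean
$(1+\rho)/2$ under $P$. Let $t=(1+o(1))T$ be the number of complete gaps.
Use Markov's inequality, with a union bound over descriptions and over
$t\le N$. Typically
\begin{align*}
\prod_{i\le t}\varphi(y_i)\le\sigma^{O(R'L)}\left(\frac{1+\rho}{2}\right)^t.
\end{align*}
We have $\varphi\ge1/2$ always, and
$\varphi(y_i)\ge(Q(\bv_i)/P(y_i))^{1/4}$ on clean gaps. By (\ref{Good}),
the left side is at least $\sigma^{-o(T)}$. Therefore $\rho=1-o(1)$, and
the Cauchy--Schwarz inequality gives $\sum_y|P(y)-Q^*(y)|=o(1)$. Thus, for
$y$ drawn from $P$,
\begin{align}
\label{Close}
\text{the law of $\bv(y)$ is within $o(1)$ of $Q$ in total variation.}
\end{align}
Call the stretches of the form $\bv(y)$ \emph{canonical}. They have
$Q$-probability $1-o(1)$.

\emph{Step 3: close laws have the same boundaries.} In this step the
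lexicon and $(D,f)$ are fixed and satisfy (\ref{Close}). The
concatenation of two independent $Q$-stretches has law
$\theta(\#\bv+1)Q(\bv)$, where $\#\bv$ is the number of tokens. Under $Q$,
the variable $\#\bv+1$ is geometric with parameter $\theta$. So the
density $\theta(\#\bv+1)$ has second moment at most $2$. By the
Cauchy--Schwarz inequality, the concatenation is canonical with
probability $1-o(1)$. By (\ref{Close}), independent gaps $y,y'$ therefore
satisfy
\begin{align*}
\bv(y)\,\bv(y')=\bv(yy')
\end{align*}
with probability $1-o(1)$. A pair $(y,y')$ is the same as a gap $yy'$ with
a marked word boundary or endpoint, and $P(y)P(y')=\theta_0P(yy')$. It
follows that
\begin{align}
\label{Recall}
\theta_0\sum_{y:\,Q^*(y)>0}P(y)\,
\#\{\text{word boundaries of $y$ missed by $\bv(y)$}\}=o(1).
\end{align}
Conversely, two independent $Q$-stretches both spell gaps with
probability $1-o(1)$. By unique decodability, their junction is then a
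word boundary or an endpoint. Hence
\begin{align}
\label{Precision}
\theta\sum_{\bv\text{ canonical}}Q(\bv)\,
\#\{\text{cuts of $\bv$ inside words}\}=o(1).
\end{align}
Fix $0<\zeta<1$. Call a stretch \emph{accurate} if it spells a sequence of
words of ranks below $R'$ whose boundaries differ from its cuts in at most
$\zeta N/T$ positions. By (\ref{Scales}), a gap drawn from $P$ has only
ranks below $R'$ with probability $1-o(1)$. So
(\ref{Close})--(\ref{Precision}) and Markov's inequality show that the
accurate stretches have $Q$-probability $1-o(1)$.

\emph{Step 4: return to the text.} Anchors and accuracy are defined by
advice of $O(R'L)$ digits. Suppose that the accurate stretches have
probability at least $1-\zeta/2$. For independent tokens, more than
$\zeta T'$ of the first $T'$ stretches are inaccurate with probability at
most $e^{-\zeta^2T'/2}$. By Lemma \ref{lemTest}(b), this typically does
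not happen in $\bu$. So all but $2\zeta T$ gaps, counting the incomplete
last one, are clean and accurately segmented. These contribute at most
$2\zeta N$ errors.

The squared letter lengths of the first $2T$ gaps have a sum with mean
$O(N^2/T)$. With probability at least $1-\sqrt\zeta$, the sum is
$O(\zeta^{-1/2}N^2/T)$. In that case, by the Cauchy--Schwarz inequality,
any $2\zeta T$ of these gaps contain $O(\zeta^{1/4}N)$ letters. The
occurrences of the words of $A$ contain $O(TL)=o(N)$ letters. Thus
$\mathrm{err}_N=O(\zeta^{1/4}N)$ on $U$, except with probability
$\sqrt\zeta+o(1)$. The implied constant does not depend on $\zeta$, and we
let $\zeta\to0$.
\end{proof}

\subsection{Excess entropy}
\label{SecRest}

\begin{proof}[Proof of Theorem \ref{theoGeneral}]
For any distribution $q'$ on entries, the multinomial theorem gives
\begin{align}
\label{Multinomial}
\frac{\prod_uf(u)!}{m!}\ge\prod_uq'(u)^{f(u)}.
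\end{align}

(a) Cut $Y_{1:n}$ into blocks of a fixed length $t$ and a remainder. The
factor $w$ and the remainder cost $O(\log n)$ digits. By
(\ref{Multinomial}), the expected code length $H^C(n)$ of the shortest
grammar is at most $nH(t)/t+O(\log n)$. Also $H^C(n)\ge H(n)$, so the
rates agree. By \citet[Theorem 2]{D06}, these two properties imply
$2H^C(n)-H^C(2n)\ge E(n)$ for infinitely many $n$.

Now split the shortest grammar for $Y_{1:2n}$ in the middle, dividing at
most one token. The product of the two new multinomial coefficients is at
most $(2n)^2$ times the old one. Each half has at most $V+1$ entries, so
the factors $\eta$ and $V!$ account for $O(V\log2n)$ digits. An entry used
once contributes its letters once to the two new vocabularies. Any other
entry has length at most $L^{>1}(Y_{1:2n})$ and contributes them at most
three times. So the two code lengths together exceed the old one by
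$O(V(L^{>1}(Y_{1:2n})+\log2n))$. Take expectations.

(b) Let $p(x)$ be the probability of the string $x$, and let $\bu$ be the
shortest grammar for $Y_{1:n}$. Segmenting into letters and using
(\ref{Multinomial}), we get $M(\bu)\ge n^{-C}p(Y_{1:n})$. By Markov's
inequality and the Borel--Cantelli lemma, almost surely
$M'(\bu)\le n^2p(Y_{1:n})$ for all large $n$. So the left side of
(\ref{Waste}) is $O(\log n)$, which forces $V=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theoHilberg}]
Here all entropies are conditional on $U$. Let $S$ be the lexicon, $Y$
the stationary letter process, and $J(n):=I(Y_{1:n};S)$. The current rank
and the position within the word form a stationary Markov chain. It is
independent of $S$ and has finite marginal entropy. Given $S$, the letters
are functions of its states. Hence $I(Y_{1:n};Y_{n+1:2n}\mid S)=O(1)$ and
\begin{align}
\label{EJ}
E(n)=2J(n)-J(2n)+O(1).
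\end{align}
Revealing the chain gives
\begin{align*}
J(n)\le O(1)+\sum_k\ell_k\min(1,np_k)=O(n^\beta\log n).
\end{align*}

For the lower bound, take $N:=\lfloor cn\rfloor$ with a small $c$.
Typically $Y_{1:n}$ contains the text $X$ formed by the $N$ words that
follow the first one, and $O(\log n)$ digits locate it. Let $S_0$ consist
of the spellings of ranks below $x_3$. Let $S_1$ consist of those of ranks
in $[x_3,N^\beta]$, and let $\Lambda_1$ be their total length.
Conditioning on $U$ multiplies probabilities by at most $1/\Prob(U)$, so
$H(S_1\mid S_0)\ge\Lambda_1-O(1)$.

Typically at least $cN^\beta$ words of $S_1$ occur in $X$ and are regular.
Given $S_0$ and $X$, describe $S_1$ using one flag for each word. Specify
each regular word by a foreign long window, and spell out the others. A
window takes $\log B_3+O(1)=\beta L+O(\log L)$ digits, whereas
$\ell_k\ge2\beta L-O(\log L)$. Therefore
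$H(S_1\mid S_0,Y_{1:n})\le\Lambda_1-cN^\beta L$, and
\begin{align*}
J(n)\ge I(Y_{1:n};S_1\mid S_0)\ge cn^\beta\log n.
\end{align*}

Now (\ref{EJ}) gives $E(n)=O(n^\beta\log n)$. As in \citet{D06}, we
telescope and use that $E$ is nondecreasing:
\begin{align*}
J(n)-2^{-r}J(2^rn)=\sum_{i<r}\frac{2J(2^in)-J(2^{i+1}n)}{2^{i+1}}
\le E(2^rn)+O(1).
\end{align*}
For a large fixed $r$ and all large $n$, the left side is at least
$J(n)/2$. The lower bound for $E$ follows by monotonicity.
\end{proof}

\section{Some properties of random lexicons}
\label{SecUD}

\begin{lemma}
\label{lemLengths}
Assumptions 2 and 3 imply (\ref{Lengths}) for some $g\in(1/2,1)$.
\end{lemma}

\begin{proof}
Let $t_n$ be the number of words of length $n$. Their spellings are
distinct with probability at most $\exp(-t_n(t_n-1)\sigma^{-n}/2)$. Since
$\Prob(U)>0$, we get $t_n=O(\sigma^{n/2})$. Lengths are nondecreasing, so
$k\le\sum_{n\le\ell_k}t_n=O(\sigma^{\ell_k/2})$. This is the first claim.

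The Kraft--McMillan inequality gives $\sum_k\sigma^{-\ell_k}\le1$. Suppose
that equality holds. Then $(t_n\sigma^{-n})$ is a probability
distribution with finite mean. By the renewal theorem,
$(Z_n-t_n)\sigma^{-n}\ge c$ for all large $n$ with $t_n>0$. Given that the
words shorter than $n$ are uniquely decodable, a word of length $n$ is
thus a concatenation of shorter words with probability at least $c$. This
holds for infinitely many $n$, so $\Prob(U)=0$, a contradiction.

Hence the Kraft sum is below one. The sum $\sum_k\sigma^{-g\ell_k}$ is
finite and continuous for $g>1/2$, so it is at most one for some
$g\in(1/2,1)$. Induction on $Z_n=\sum_kZ_{n-\ell_k}$, with $Z_0=1$, gives
$Z_n\le\sigma^{gn}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propUD}]
For large $\ell_0$ we have $\sum_k\sigma^{-\ell_k/3}\le1$, so
$Z_n\le\sigma^{n/3}$. If $U$ fails, take a shortest string with two
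factorizations into words. They share no inner boundary. Let $k$ be the
largest rank in either of them. Reading an occurrence of $s_k$ in the
other factorization gives $s_k=\alpha y\omega$. Here $y$ is a
concatenation of words of ranks below $k$, $\alpha$ is a proper suffix of
some $s_i$, and $\omega$ is a proper prefix of some $s_j$, with
$i,j\le k$.

Fix the spellings of ranks below $k$ and the lengths of $\alpha$ and
$\omega$. If $i=k$, then $s_k$ has period $\ell_k-|\alpha|$, so it is
determined by $y\omega$. The case $j=k$ is symmetric. Hence, apart from
the case $i=j=k$, the number of possible values of $s_k$ is at most
\begin{align*}
3\,\sigma^{|y|/3}\min(\sigma^{|\alpha\omega|},k^2)
\le3\,\sigma^{\ell_k/3}k^{4/3}.
\end{align*}
If $i=j=k$, then $s_k$ is determined by $y$ and the shorter of
$\alpha,\omega$. This leaves at most $\sigma^{\ell_k/2}$ values.
Therefore
\begin{align*}
1-\Prob(U)\le\sum_k(\ell_k+1)^2
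\left(3k^{-4/3}\sigma^{-2\ell_0/3}+k^{-2}\sigma^{-\ell_0/2}\right),
\end{align*}
which tends to zero as $\ell_0\to\infty$.
\end{proof}

\end{document}
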